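# Structured Classes of Transductions Are Learnable in Polynomial Time from Every Context-Free Source

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a transducer with known transition structure can be learned efficiently from random data that need never become characteristic. Finding a transducer that has the given structure and fits the data is NP-hard. We prove that predicting the target's outputs nevertheless takes polynomial time and data whenever the inputs come from a probabilistic context-free grammar. The grammar is unknown, may be ambiguous, and is subject to no distinguishability or rank condition. The learner sees only unaligned input-output pairs, and it abstains rather than give a wrong answer. The result covers structured classes of both subsequential and rational transductions. For subsequential targets and finite-state sources, a simpler learner returns a consistent subsequential transducer, with an error bound that does not depend on the lengths of the strings.

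**Keywords:** structured classes of transductions, non-characteristic data, PAC learning, probabilistic context-free grammars

## 1. Introduction

The classical guarantees for passive transducer learning assume a characteristic sample. This is true of OSTIA (Oncina et al., 1993), of the learner for input strictly local functions of Chandlee et al. (2014), and of SOSFIA (Jardine et al., 2014), which receives the states and transitions of the target and infers only its outputs. Linguistic corpora need not contain such a sample (Gildea and Jurafsky, 1996). More data may not help, since the required inputs may be absent from the language.

Schilling (2026) explains the difficulty in repairing SOSFIA. Building on Ehrenfeucht and Rozenberg (1979), that paper proves that it is NP-complete to decide whether a transducer with a prescribed structure fits given data. The result concerns hypotheses that retain the prescribed structure. It leaves open whether an efficient learner can use a non-characteristic corpus to transduce new inputs from the same language.

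We answer this question positively for every corpus drawn from a probabilistic context-free grammar (Theorem 15). From polynomially many examples, one polynomial-time algorithm computes the exact output on all but an $\varepsilon$ fraction of future inputs, and abstains on any input that it cannot answer. When the inputs come from an $s$-state probabilistic automaton, a second algorithm returns a subsequential transducer that fits all $N$ examples. Its expected error is at most $(s+3)n/(N+1)$, where $n$ is the number of output strings in the target (Theorem 5).

To our knowledge, these are the first such guarantees for arbitrary finite-state or context-free sources. The closest results on transducers use sufficient conditions on the sample (Akram and de la Higuera, 2013), queries (Akram et al., 2012), or queries that reveal the alignment (Bojańczyk, 2014). Papazov and Flammarion (2025) show that polynomial characteristic sets can fail to exist when inputs are restricted and the structure is unknown. Learning the source first would require conditions such as those of Clark and Thollard (2004) or Hsu et al. (2012), because general finite-state sources encode noisy parity (Kearns et al., 1994). Our algorithms never learn the source.

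The main technique, which we call *digit lifting*, writes outputs as polynomials in $z$ and expands them in powers of $1+z$ over $\mathbb{F}_2$. An unknown shift in alignment leaves the first nonzero coefficient unchanged. Each coefficient can therefore be found by linear algebra once the earlier ones are known, as in Hensel lifting. Algebraic encodings of strings are standard for word equations (Albert and Lawrence, 1985; Saarela, 2015), and exchanging substrings between contexts comes from distributional learning (Clark and Eyraud, 2007). Also related are the test sets of Karhumäki et al. (1995), which compare two homomorphisms on a given grammar. Here neither the grammar nor a candidate homomorphism is given.

Section 2 fixes notation. Section 3 defines the learning problem and records its limits. Section 4 treats finite-state sources. Section 5 presents digit lifting, and Section 6 proves that it learns from context-free sources. Section 7 concludes with open questions.

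## 2. Preliminaries

### 2.1. Strings and polynomials

The empty string is $\lambda$. The Parikh vector $\Psi(u)\in\mathbb{Q}^\Sigma$ counts the occurrences of each character in $u\in\Sigma^*$. A string $y=y_0\cdots y_{L-1}$ whose characters lie in a field has the polynomial $\mathrm{pol}(y)=\sum_j y_jz^j$, so that

$$\mathrm{pol}(yy')=\mathrm{pol}(y)+z^{|y|}\,\mathrm{pol}(y'). \tag{1}$$

In $\mathbb{F}_2[z]$, put $\omega=1+z$. *Digit $k$* of a polynomial is the coefficient of $\omega^k$ in its expansion in powers of $\omega$. A polynomial of degree less than $L$ is determined by digits $0,\dots,L-1$, and its later digits vanish. A polynomial whose digit $0$ equals $1$ is invertible modulo every power of $\omega$.

### 2.2. Structures and traces

A *structure* is a finite automaton $\mathcal{A}$ without $\lambda$-transitions in which every state is reachable and every string has at most one accepting run. Its *trace alphabet* $\hat\Sigma$ has one character for each initial state, each transition, and each final state. We put $n=|\hat\Sigma|$. The *trace* $\hat x$ of an accepted string $x$ lists the initial state, the transitions, and the final state of its accepting run.

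An *$\mathcal{A}$-transducer* assigns a string in $\Gamma^*$ to each character of $\hat\Sigma$. It thus defines a homomorphism $h$ and the *$\mathcal{A}$-transduction* $t(x)=h(\hat x)$. This passage to homomorphisms follows Schilling (2026, Theorem 11). Deterministic structures give the structured classes of subsequential transductions. The product of the left and right automata of a bimachine is also a structure, so structured classes of rational transductions are included.

We write $M$ for the greatest length of an assigned string, measured in bits under a fixed-length binary code for $\Gamma$.

### 2.3. Sources

A *finite-state source* with $s$ states starts in a random state. At each step it either halts, or emits a character and moves to a state, with probabilities that depend only on the current state. It must halt almost surely. The states are hidden and the transitions need not be deterministic.

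A *context-free source* is a grammar in Chomsky normal form with nonnegative real rule weights. A *derivation* is a parse tree rooted at any nonterminal, and its weight is the product of its rule weights. It is *complete* if its root is the start symbol $S$. Complete derivations must have total weight $1$, so that their yields define a distribution. The size of the source is its number of rules. Other probabilistic context-free grammars are covered by conversion to normal form (Abney et al., 1999).

A *context* $C$ of a nonterminal $A$ is a complete derivation from which a subderivation rooted at $A$ has been deleted. Filling the hole with $d$ gives $C[d]$. Where a string is expected, a derivation stands for its yield.

## 3. Transducer Prediction Problems

Throughout, the data are pairs $(x_i,y_i)$ with $y_i=t(x_i)$ for an unknown $\mathcal{A}$-transduction $t$. The learner knows $\mathcal{A}$. Sources are supported on strings accepted by $\mathcal{A}$, and they may depend on $t$. Definition 1 adapts the reliable learning model of Rivest and Sloan (1988).

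**Definition 1** *A* reliable predictor *is an algorithm that, given $\mathcal{A}$, any such data, and an accepted string $x$, returns either $t(x)$ or the symbol "?". It must return $y_i$ when $x=x_i$.*

**Definition 2** *An algorithm* learns from *a family of sources if it runs in polynomial time and the following holds for every target and every source in the family. Given $N$ independent examples, with probability at least $1-\delta$ it yields the correct output on a set of inputs of probability at least $1-\varepsilon$. Here $N$ is polynomial in $n$, $M$, $1/\varepsilon$, $1/\delta$, the size of the source, and the expected input length.*

Knowledge of the structure cannot be dropped. Assuming local pseudorandom generators with polynomial stretch, deterministic automata cannot be learned even from uniformly random strings of a fixed length (Daniely and Vardi, 2021). Nor can the hypothesis be required to retain the structure, by an argument of Pitt and Valiant (1988).

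**Lemma 3** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm learns from finite-state sources while always returning an $\mathcal{A}$-transducer.*

**Proof** For binary $\Gamma$, deciding whether some $\mathcal{A}$-transducer fits $k$ given pairs is NP-hard (Schilling, 2026, Corollary 10). The uniform distribution on their inputs is a finite-state source of linear size. If a solution exists, there is one whose assigned strings are no longer than the longest given output. Run the learner with $\varepsilon<1/k$ and $\delta=1/3$, and accept if it returns an $\mathcal{A}$-transducer that fits every pair within its time bound. This is an RP algorithm. ■

## 4. Learning from Finite-State Sources

This section assumes that $\mathcal{A}$ is deterministic. The data reveal the output length $|h(u)|$ whenever $\Psi(u)$ lies in the span $V$ of the Parikh vectors of the observed traces. If two prefixes have the same Parikh vector modulo $V$, we therefore know the difference between their output lengths, even when neither length can be identified.

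Algorithm 1 merges such prefixes. Enough of the alignment is then known to make the consistency problem tractable. Moreover, a finite-state source rarely leaves a small set of merged states, because the coset of a prefix can usually be recovered from the rest of the trace.

For a prefix $u$ of a trace, let $\mathrm{st}(u)$ be the state of $\mathcal{A}$ that it reaches. Use two extra values, *start* and *end*, for the empty prefix and for complete traces. The *class* of $u$ is $[u]=(\mathrm{st}(u),\Psi(u)+V)$. A prefix $ua$ with $a\in\hat\Sigma$ uses the *edge* $([u],a)$. We write $y[j,k)$ for the segment of $y$ between cut positions $j$ and $k$.

**Algorithm 1:** merging prefixes by their Parikh vectors

1. Compute $V=\mathrm{span}_{\mathbb{Q}}\{\Psi(\hat x_i)\}$ and the linear map $\ell$ on $V$ with $\ell(\Psi(\hat x_i))=|y_i|$.
2. For each class $c$ of prefixes in the data, choose such a prefix $u_c$ and introduce an unknown $p_c\in\{0,\dots,\max_i|y_i|\}$. Put $\mathrm{cut}(u)=p_{[u]}+\ell(\Psi(u)-\Psi(u_{[u]}))$.
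3. Solve the following constraints.
   - $\mathrm{cut}(\lambda)=0$, and $\mathrm{cut}(\hat x_i)=|y_i|$ for all $i$.
   - $0\le\mathrm{cut}(u)\le\mathrm{cut}(ua)\le|y_i|$ for every prefix $ua$ of every $\hat x_i$.
   - All occurrences of an edge give the same segment $y_i[\mathrm{cut}(u),\mathrm{cut}(ua))$.
4. Return the graph of observed classes and edges, with the common segment as the output $o(c,a)$ of each edge.

**Lemma 4** *Algorithm 1 runs in polynomial time and returns a subsequential transducer consistent with the data.*

**Proof** The map $\ell$ is the restriction to $V$ of the true output-length functional. Hence $p_c=|h(u_c)|$ solves the constraints.

Consider an edge $(c,a)$ leading to a class $c'$. Its constraints involve only $p_c$ and $p_{c'}$, and all of its segments have the same length,

$$|h(a)|+\big(p_{c'}-|h(u_{c'})|\big)-\big(p_c-|h(u_c)|\big). \tag{2}$$

Its allowed pairs of values are closed under coordinatewise minimum. Indeed, suppose that $(j,k)$ and $(j',k')$ are allowed, with $j\le j'$ and $k'\le k$. The segments for $(j,k')$ have a common nonnegative length and are prefixes of the segments for $(j,k)$, so they are equal.

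We can now use the method of Jeavons and Cooper (1995). Repeatedly delete any value that violates a unary constraint or has no remaining partner in some binary constraint. The true values survive. By closure under minimum, the least surviving values form a solution. All of this takes polynomial time.

The edge leaving *start* supplies the initial output, and the edges entering *end* supply the final outputs. Every other class contains a state of $\mathcal{A}$, so an input character selects at most one edge from it. The result is subsequential, and the constraints make it consistent. ■

**Theorem 5** *Let the data be $N$ independent examples from an $s$-state source. The expected probability that the transducer of Algorithm 1 is wrong or undefined on a fresh input is at most $(s+3)n/(N+1)$.*

**Proof** Identify $\Gamma$ with a set of positive integers, so that $\mathrm{pol}$ is injective. For a trace $w$, define a vector over $\mathbb{Q}(z)$, with one coordinate per edge, by

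$$F(w)=\sum_{\text{prefixes } ua \text{ of } w} z^{|h(u)|}\,\mathbf{e}_{([u],a)}.$$

By Equation 1, $\mathrm{pol}(h(w))$ is a linear function of $F(w)$, with coefficients $\mathrm{pol}(h(a))$. Summing Equation 2 shows that, after reading $u$, the hypothesis has written $|h(u)|+p_{[u]}-|h(u_{[u]})|$ characters. On traces that it can read, its output polynomial is therefore also linear in $F(w)$, with coefficients $z^{p_c-|h(u_c)|}\mathrm{pol}(o(c,a))$.

Suppose that $F(w)$ is in the span of the $F(\hat x_i)$. Every edge used by $w$ has a nonzero coordinate in $F(w)$, so it occurs in the data. The two linear functions agree on the span, and hence the hypothesis is correct on $w$.

Next fix $V$. At each nonempty proper prefix of a random trace, let $j$ be the pair consisting of the state of the source and the state of $\mathcal{A}$. The distribution of the remainder $v$ of the trace depends only on $j$. Let $\kappa_j$ be a most likely value of $-\Psi(v)+V$, with ties broken by a fixed rule. Call a run *tame for $V$* if $\Psi(u)+V=\kappa_j$ at every such prefix $u$.

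Condition on a run up to its first violation. For $\Psi(w)$ to lie in $V$, the coset $-\Psi(v)+V$ must take one specified value other than $\kappa_j$. This has probability at most $1/2$. Thus

$$\Pr[\text{the run is not tame}]\le 2\Pr[\Psi(w)\notin V].$$

Together, all tame runs use at most $sn$ edges, since a source state and a trace character determine the edge.

Finally, we use a leave-one-out argument (Haussler et al., 1994). Draw $N+1$ runs, and let $V$ and $V'$ be the spans obtained from the first $N$ and from all of them. At most $n$ runs have a Parikh vector outside the span of the others. By symmetry, $\Pr[V\ne V']\le n/(N+1)$, so the last run fails to be tame for $V$ with probability at most $2n/(N+1)$.

Now compute classes and vectors $F$ using $V'$. The runs that are tame for $V'$ and whose vector is outside the span of the other $N$ vectors have linearly independent vectors. There are at most $sn$ of them, so the last run is among them with probability at most $sn/(N+1)$. Outside these three events the hypothesis is correct. ■

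## 5. Predicting by Digit Lifting

Merging prefixes does not suffice for context-free sources. Consider a uniformly random string of length $m$ over $m$ characters, followed by its reversal in a disjoint copy of the alphabet. First halves with different Parikh vectors lie in different classes. A fresh input therefore almost always reaches an unseen class.

This section gives a predictor that does not commit to an alignment. After replacing inputs by their traces and encoding $\Gamma$ in binary, we may assume that the target is a homomorphism $h$ into $\{0,1\}^*$. Put $Y(w)=\mathrm{pol}(h(w))\in\mathbb{F}_2[z]$. Define

$$V_0=\mathrm{span}_{\mathbb{Q}}\{\Psi(x_i)-\Psi(x_j) : |y_i|=|y_j|\},$$

and write $u\approx v$ if $\Psi(u)-\Psi(v)\in V_0$. This relation can be computed from the data, and it implies $|h(u)|=|h(v)|$.

The predictor considers polynomially many strings assembled from pieces of the inputs. At the start of round $k$, it knows digits $0,\dots,k-1$ of $Y(w)$ for every $w$ in a set $W_k$. It introduces an unknown $\xi_w\in\mathbb{F}_2$ for digit $k$. Let $\tilde Y(w)$ be the polynomial with the known lower digits and with digit $k$ equal to $\xi_w$.

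*System $k$* consists of all instances of the following congruences modulo $\omega^{k+1}$ in which every argument of $\tilde Y$ lies in $W_k$.

**(E1)** $\tilde Y(x_i)\equiv\mathrm{pol}(y_i)$.

**(E2)** For $u\approx u'$, $v\approx v'$, and strings $\alpha,\beta$,

$$\tilde Y(\alpha uv\beta)+\tilde Y(\alpha u'v\beta)+\tilde Y(\alpha uv'\beta)+\tilde Y(\alpha u'v'\beta)\equiv0.$$

**(E3)** For $u_0\approx u_1\approx u_2$ and strings $\alpha,\beta,\alpha',\beta'$, put

$$T_q(\alpha,\beta)=\tilde Y(\alpha u_0\beta)+\tilde Y(\alpha u_2\beta)+q\cdot\big(\tilde Y(\alpha u_0\beta)+\tilde Y(\alpha u_1\beta)\big).$$

If some $q\in\mathbb{F}_2[z]$ satisfies $T_q(\alpha,\beta)\equiv0\pmod{\omega^k}$, choose any one such $q$ and include $T_q(\alpha,\beta)\equiv T_q(\alpha',\beta')$.

The condition in (E3) uses only known digits. Comparing digit $k$ turns each congruence into a linear equation in the unknowns.

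**Algorithm 2:** predicting $h(x)$ by digit lifting

1. If no $x_i$ satisfies $x_i\approx x$, return "?". Otherwise put $L=|y_i|$ for such an $i$.
2. Let $P$ be the set of substrings of $x$ and of the $x_i$, including $\lambda$. Let $W_0=P^8$, the set of concatenations of eight members of $P$.
3. For $k=0,\dots,L-1$, solve System $k$. Let $W_{k+1}$ contain those $w\in W_k$ for which $\xi_w$ has the same value in every solution, and record that value.
4. If $x\in W_L$, return the string of length $L$ with the digits recorded for $x$. Otherwise return "?".

**Lemma 6** *Algorithm 2 is a reliable predictor and runs in polynomial time.*

**Proof** The set $W_0$ has polynomial size. Each equation is specified by at most six of its strings and a bounded number of cut positions. Testing $\approx$, finding $q$, and solving each system all reduce to Gaussian elimination.

We show by induction on $k$ that the true digits solve System $k$, so that every recorded digit is correct. This is immediate for (E1). In (E2), corresponding pieces have images of equal length, and every term from Equation 1 cancels.

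For (E3), substitute $Y$ for $\tilde Y$. Equation 1 gives $T_q(\alpha,\beta)=z^{|h(\alpha)|}T$, where

$$T=Y(u_0)+Y(u_2)+q\cdot\big(Y(u_0)+Y(u_1)\big)$$

does not depend on $\alpha$ or $\beta$. The condition in (E3) implies that $\omega^k$ divides $T$. Since $z\equiv1\pmod\omega$, we obtain $z^jT\equiv T\pmod{\omega^{k+1}}$ for every $j$. This proves (E3).

Finally, $L=|h(x)|$, and (E1) keeps every $x_i$ in every $W_k$. ■

## 6. Learning from Context-Free Sources

This section shows that Algorithm 2 rarely abstains. The grammar appears only in the analysis, so we may refine it using the unknown target. In particular, each nonterminal may record where its output lies.

We will show that the difference between two solutions of System $k$ obeys a simple recursion on derivations. There are few such recursions, so one that vanishes on the data vanishes on most derivations. That conclusion alone is too weak, because the exceptions could multiply from one round to the next. We therefore construct a single set of *good* derivations, serving for all rounds, on which the recursion must vanish without exception.

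**Definition 7** *A context-free source of nonempty strings is* anchored *for $h$ if each nonterminal $A$ has a fixed input interval and a fixed output interval with the following property. In every complete derivation, with yield $x$, a node labeled $A$ spans that interval of $x$, and its image spans that interval of $h(x)$.*

From here through Theorem 14, fix an anchored source with at most $R$ rules, each used with probability at least $\theta>0$. All of its outputs have the same length $L$. Probabilities written $\Pr$ refer to a random complete derivation.

Distinct nodes have distinct input intervals, so a nonterminal occurs at most once in a derivation. Let $D_A$ be the distribution on derivations from $A$ that is proportional to weight. Let $\pi(C)$ be the probability that a complete derivation has the form $C[\cdot]$. Then $\Pr[C[d]]=\pi(C)D_A(d)$. Each rule of $A$ has $D_A$-probability at least $\theta$ of being the top rule. Given the top rule $A\to B_1B_2$, the two children are independent with distributions $D_{B_1}$ and $D_{B_2}$.

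**Lemma 8** *After $O((R+\log(1/\delta))/\theta^2)$ draws, with probability at least $1-\delta$, any two derivations $d,d'$ from the same nonterminal satisfy $d\approx d'$.*

**Proof** Let $H$ be the affine hull of the Parikh vectors drawn so far. While $H$ has probability below $1-\theta^2/4$, each draw increases its dimension with probability at least $\theta^2/4$. The dimension is at most $R$. By a Chernoff bound, $H$ thus reaches probability $1-\theta^2/4$ within the stated number of draws, except with probability $\delta$. Differences of points of $H$ lie in $V_0$.

The contexts of $A$ have total probability at least $\theta$. For one of them, $\Psi(C[d])\in H$ with $D_A$-probability at least $1-\theta/4$. Hence one coset $\kappa_A$ of $V_0$ contains $\Psi(d)$ with at least that probability.

Condition on the top rule $A\to B_1B_2$. Each of the three nodes misses its coset with probability at most $1/4$, so $\kappa_A=\kappa_{B_1}+\kappa_{B_2}$. Likewise $\Psi(a)\in\kappa_A$ for each rule $A\to a$. By induction, $\Psi(d)\in\kappa_A$ for every $d$ from $A$. ■

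When $L=0$, Lemma 8 already ensures that Algorithm 2 answers. Assume from now on that $L\ge1$. For a derivation $d$ from $A$, put $X(d)=z^jY(d)$, where $j$ is the start of the output interval of $A$. This polynomial has degree less than $L$. For a binary rule $\rho$,

$$X(\rho(d_1,d_2))=X(d_1)+X(d_2). \tag{3}$$

We now define sets of rules $\mathcal{R}_0\supseteq\dots\supseteq\mathcal{R}_L$, starting with the set $\mathcal{R}_0$ of all rules. Given $\mathcal{R}_r$, let $c_r(A)$ be a most likely value of digit $r$ of $X(d)$ under $D_A$, conditioned on $d$ using only rules in $\mathcal{R}_r$. If there is no such $d$, put $c_r(A)=0$. The set $\mathcal{R}_{r+1}$ keeps the following members of $\mathcal{R}_r$:

- the rules $A\to B_1B_2$ with $c_r(A)=c_r(B_1)+c_r(B_2)$;
- the rules $A\to a$ for which digit $r$ of $X(A\to a)$ is $c_r(A)$.

The *level* of a rule is the largest $r\le L$ such that the rule lies in $\mathcal{R}_r$. The level of a derivation is the least level of its rules. By Equation 3 and induction,

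$$\text{if } d \text{ is from } A \text{ and } r<\mathrm{level}(d), \text{ then digit } r \text{ of } X(d) \text{ is } c_r(A). \tag{4}$$

**Definition 9** *A* slot *is one of the two child positions of a binary rule. Suppose that each slot $e$ has a threshold $r_e\in\{0,\dots,L\}$.*

- *A derivation is* good *if, for each slot $e$ that it uses, the subderivation in $e$ has level at least $r_e$.*
- *A complete derivation is* tight at $e$ *if it is good and has a subderivation of level exactly $r_e$ in slot $e$.*
- *A derivation* fits *$e$ if it is good, is rooted at the nonterminal of $e$, and has level at least $r_e$.*

Subderivations of good derivations are good. Goodness is also preserved when a subderivation is replaced by a good one with the same root and at least the same level. We call this the *replacement property*. Put

$$\gamma=\frac{\theta^2}{64R^3L^2},\qquad \Delta=2RL\gamma,\qquad \zeta=\frac{\theta}{4R^2L},\qquad \sigma=\frac{\gamma\zeta}{8R},\qquad \tau=\gamma\theta\sigma^2.$$

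For $A\neq S$, let $r_A$ be the least threshold of a slot whose nonterminal is $A$. Put $r_S=0$.

**Lemma 10** *The thresholds can be chosen so that:*

1. *a complete derivation is good with probability at least $1-\Delta$;*
2. *for each slot $e$, it is tight at $e$ with probability at least $\gamma$;*
3. *each slot of a rule with left side $A$ has threshold at least $r_A$, and each good derivation from $A$ has level at least $r_A$.*

**Proof** Start with all thresholds equal to $0$. While some slot $e$ has $r_e<L$ and $\Pr[\text{tight at }e]<\gamma$, increase $r_e$ by one. This removes exactly the derivations tight at $e$ from the set of good complete derivations. There are at most $2RL$ steps, which proves (1).

At termination, (2) holds whenever $r_e<L$. If $r_e=L$, every good complete derivation using $e$ is tight at $e$. These have probability at least $\theta-\Delta\ge\gamma$.

In a good complete derivation, the subderivation at $A$ has level at least $r_A$, and so do its children. Applying this to a derivation tight at a slot of a rule of $A$ proves the first half of (3). Every rule of $A$ occurs in a good complete derivation, since $\theta>\Delta$, so it has level at least $r_A$. Together these facts give the second half. ■

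Fix these thresholds. Let $\varphi_e(d)$ be digit $r_e$ of $X(d)$, and let $\varphi_A(d)$ be digit $r_A$. By Equation 4, all derivations that fit $e$ agree on the digits below $r_e$. Lemma 11 shows that variation in digit $r_e$ is frequent enough to be observed.

**Lemma 11** *Let $e$ be a slot. Let $b\in\{0,1\}$ if $r_e<L$, and let $b=0$ if $r_e=L$. With probability at least $\sigma$, a complete derivation is good and has a subderivation $d$ in slot $e$ with $\varphi_e(d)=b$.*

**Proof** If $r_e=L$, then $\varphi_e$ is identically zero and Lemma 10 applies. Suppose that $r=r_e<L$.

Every derivation tight at $e$ uses a rule of level exactly $r$ within the subderivation in $e$. Hence there is one such rule $\rho$ for which this event has probability at least $\gamma/R$. Let $A$ be its left side. Delete the subderivation at $A$ from each derivation in this event. Call the resulting set of contexts $\mathcal{C}$, and put $\pi=\sum_{C\in\mathcal{C}}\pi(C)$.

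The deleted subderivations have level exactly $r$. Thus, for $C\in\mathcal{C}$, the derivation $C[d]$ is good whenever $d$ is good with level at least $r$. If $d$ has level below $r$, then $C[d]$ violates the threshold of $e$.

Let $\eta$ be the $D_A$-probability of having top rule $\rho$ and level at least $r$. The choice of $\rho$ and the last observation give

$$\pi\eta\ge\gamma/R,\qquad \pi(\theta-\eta)\le\Delta.$$

If $\eta<\theta/2$, then $\pi\le2\Delta/\theta$, and so $\eta\ge\gamma\theta/(2R\Delta)=\zeta$. Otherwise $\eta\ge\theta/2\ge\zeta$.

We claim that each value of digit $r$ occurs, together with level at least $r$, with $D_A$-probability at least $\zeta/4$. For the value $c_r(A)$, this follows from its choice as a most likely value. For the other value, condition on top rule $\rho$ and level at least $r$, and recall that $\rho\notin\mathcal{R}_{r+1}$. If $\rho$ is terminal, the digit differs from $c_r(A)$. If $\rho$ is $A\to B_1B_2$, the children remain independent and have digits $c_r(B_1)$ and $c_r(B_2)$ with probability at least $1/4$. The sum of these digits differs from $c_r(A)$. This proves the claim.

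The $D_A$-probability of not being good is at most $\Delta/\theta=\zeta/8$. Each value of digit $r$ is therefore attained by good derivations of level at least $r$ with $D_A$-probability at least $\zeta/8$. In $C[d]$, the value of $\varphi_e$ at slot $e$ is digit $r$ of $X(d)$ plus a constant depending on $C$. Each value thus has probability at least $\pi\zeta/8\ge\sigma$. ■

**Definition 12** *A* score *assigns a bit $E(\rho)$ to each terminal rule and a table $G_\rho:\mathbb{F}_2^2\to\mathbb{F}_2$ to each binary rule. It extends to derivations by*

$$E(\rho(d_1,d_2))=E(d_1)+E(d_2)+G_\rho\big(\varphi_{e_1}(d_1),\varphi_{e_2}(d_2)\big),$$

*where $e_1,e_2$ are the slots of $\rho$.*

There are at most $16^R$ scores.

**Lemma 13** *Let $E$ be a score with $\Pr[\text{good and }E\ne0]<\tau$. There are functions $f_A:\mathbb{F}_2\to\mathbb{F}_2$, with $f_S=0$, such that $E(d)=f_A(\varphi_A(d))$ for every good derivation $d$ from every nonterminal $A$.*

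**Proof** We first choose $f_A$ so that

$$D_A\{d : d\text{ is good and }E(d)\ne f_A(\varphi_A(d))\}<\theta\sigma^2. \tag{5}$$

For $S$, the zero function works. For $A\ne S$, choose a slot $e$ with nonterminal $A$ and threshold $r_A$. Delete the subderivation in $e$ from every derivation tight at $e$. The resulting contexts $C$ have total probability at least $\gamma$. By Lemma 10(3) and the replacement property, $C[d]$ is good for every good $d$ from $A$.

Every slot on the path from the root to the hole of $C$ has threshold at most $r_A$, because the deleted subderivation had level $r_A$. The tables on this path therefore depend on $d$ only through digits $0,\dots,r_A$ of $X(d)$. For good $d$, Equation 4 fixes all of these except the last. Hence

$$E(C[d])=E(d)+f_C(\varphi_A(d))$$

for some function $f_C$. By averaging, there is a context $C$ for which the good $d$ with $E(C[d])\ne0$ have $D_A$-probability below $\tau/\gamma=\theta\sigma^2$. Take $f_A=f_C$.

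We now show that the set in Equation 5 is empty, by induction on the length of the input interval of $A$. A terminal derivation has $D_A$-probability at least $\theta$, so it is not in the set. For a good derivation $d=\rho(d_1,d_2)$ with children rooted at $B_1,B_2$, the induction hypothesis gives

$$E(d)+f_A(\varphi_A(d))=\sum_{i=1}^2f_{B_i}(\varphi_{B_i}(d_i))+G_\rho\big(\varphi_{e_1}(d_1),\varphi_{e_2}(d_2)\big)+f_A(\varphi_A(d)).$$

Both $r_A$ and $r_{B_i}$ are at most $r_{e_i}$. By Equations 3 and 4, the right side depends only on $\rho$ and the pair $(\varphi_{e_1}(d_1),\varphi_{e_2}(d_2))$. By Lemma 11, the derivations that fit $e_i$ and have the same value of $\varphi_{e_i}$ as $d_i$ have $D_{B_i}$-probability at least $\sigma$. A single violation would therefore give violations of $D_A$-probability at least $\theta\sigma^2$, contradicting Equation 5. ■

**Theorem 14** *Suppose that the data include $O((R+\log(1/\delta))/\tau)$ independent draws from the anchored source, with a sufficiently large implied constant. With probability at least $1-\delta$, Algorithm 2 returns $h(x)$ for every yield $x$ of a good complete derivation, whatever other correct pairs the data contain.*

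**Proof** Regard each draw as carrying its hidden derivation. With probability at least $1-\delta$, all of the following hold.

- **(S1)** The conclusion of Lemma 8 holds.
- **(S2)** Each event in Lemma 10(2) and in Lemma 11 occurs in some draw.
- **(S3)** Each score that vanishes on all good draws satisfies the hypothesis of Lemma 13.

Indeed, (S2) and (S3) follow from a union bound over at most $6R+16^R$ events, each of probability at least $\tau$. Call the subderivations supplied by (S2) for Lemma 11 the *witnesses* of their slots. They realize every value of $\varphi_e$ on derivations that fit $e$.

Fix a good yield $x$, and let $P$ be as in Algorithm 2. By (S1), the algorithm passes its first step and finds $L$. For $A\ne S$, choose a slot $e_A$ with nonterminal $A$ and threshold $r_A$. Obtain a context $C_A$ from a draw tight at $e_A$ by deleting the subderivation in that slot. Let $C_S$ be the empty context. As before, $C_A[d]$ is good for every good $d$ from $A$. Let $\alpha_A,\beta_A\in P$ be the strings on the two sides of the hole.

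Let $\mathcal{U}$ be the set of good derivations with yields in $P^3$. It is closed under subderivations. Let $\mathcal{U}^+$ consist of $\mathcal{U}$ and all good derivations $\rho(d_1,d_2)$ with $d_1,d_2\in\mathcal{U}$. Put

$$K=\{\alpha_A\,d\,\beta_A : A\text{ a nonterminal},\ d\in\mathcal{U}^+\text{ from }A\}.$$

Then $x\in K\subseteq W_0$. It suffices to show, for $k<L$, that $K\subseteq W_k$ implies $K\subseteq W_{k+1}$. Let $\nu:W_k\to\mathbb{F}_2$ be the difference of two solutions of System $k$, so that $\nu$ solves the homogeneous system. For $d\in\mathcal{U}^+$ from $A$, write $\nu_A(d)=\nu(\alpha_Ad\beta_A)$. We must show that all these values vanish.

*First, the values $\nu_A(d)$ agree with a score.* Fix a rule $\rho:A\to B_1B_2$ with slots $e_1,e_2$, and fix a witness $b_i$ of each $e_i$. Let $d_i\in\mathcal{U}$ fit $e_i$. By (S1) and (E2),

$$\nu_A(\rho(d_1,d_2))=\nu_A(\rho(d_1,b_2))+\nu_A(\rho(b_1,d_2))+\nu_A(\rho(b_1,b_2)). \tag{6}$$

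For $d\in\mathcal{U}$ that fits $e_1$, put $J(d)=\nu_A(\rho(d,b_2))+\nu_{B_1}(d)$. We claim that $J(d)$ depends only on $\varphi_{e_1}(d)$.

Suppose that $d$ and $d'$ have the same value of $\varphi_{e_1}$, and put $r=r_{e_1}$. By Equation 4, $\omega^{r+1}$ divides $X(d)+X(d')$. Apply (E3) with

$$u_0=d,\qquad u_2=d',\qquad(\alpha,\beta)=(\alpha_{B_1},\beta_{B_1}),\qquad(\alpha',\beta')=(\alpha_A,b_2\beta_A).$$

We will choose $u_1\in\mathcal{U}$ to fit $e_1$, so that all six strings lie in $K$. The condition on $q$ then reads

$$X(d)+X(d')\equiv q\cdot\big(X(d)+X(u_1)\big)\pmod{\omega^k}. \tag{7}$$

If $q_0$ is digit $0$ of the chosen $q$, the homogeneous equation is

$$J(d)+J(d')=q_0\cdot\big(J(d)+J(u_1)\big).$$

If $r\ge k$, take $u_1=d$. Equation 7 holds for every $q$, and we obtain $J(d)=J(d')$. If $r<k$, then $r<L$, so we may take $u_1$ to be a witness with the opposite value of $\varphi_{e_1}$. Now $X(d)+X(u_1)$ is $\omega^r$ times a polynomial invertible modulo $\omega^k$, so Equation 7 has a solution. Comparing digit $r$ shows that every solution has $q_0=0$. Again $J(d)=J(d')$, which proves the claim.

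The same argument applies to the second slot. By Equation 6, the sum $\nu_A(\rho(d_1,d_2))+\nu_{B_1}(d_1)+\nu_{B_2}(d_2)$ is thus a function of $\varphi_{e_1}(d_1)$ and $\varphi_{e_2}(d_2)$. Use this function as $G_\rho$. Put $E(\rho)=\nu_A(\rho)$ for terminal derivations in $\mathcal{U}$, and set all unspecified entries to zero. The resulting score satisfies $E(d)=\nu_A(d)$ on $\mathcal{U}^+$.

*Second, this score vanishes on all good derivations.* By (E1), it vanishes on the good draws. By (S3) and Lemma 13, $E(d)=f_A(\varphi_A(d))$ on good derivations, and $E$ vanishes on all good complete derivations.

Let $A\neq S$, and let $b$ be a witness of $e_A$. Then $C_A[b]$ is a good complete derivation with yield in $P^3$. Consequently,

$$f_A(\varphi_A(b))=\nu_A(b)=\nu(\alpha_Ab\beta_A)=E(C_A[b])=0.$$

The witnesses of $e_A$ realize every value of $\varphi_A$ on good derivations from $A$. Hence $E$ vanishes on all good derivations, and $\nu$ vanishes on $K$. ■

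It remains to divide an arbitrary source into anchored ones.

**Theorem 15** *Algorithm 2, applied to traces, is a reliable predictor that learns every structured class of transductions from every context-free source. For a source of size $g$ and expected input length $\mu$, it suffices to have*

$$\mathrm{poly}\big(n,\,M,\,g,\,\mu,\,1/\varepsilon,\,\log(1/\delta)\big)$$

*independent examples. The guarantee persists if arbitrary correct pairs are added to the data.*

**Proof** Reliability and running time are given by Lemma 6. The traces are generated by a context-free source of size polynomial in $g$ and $n$ (Appendix A). By Markov's inequality, traces longer than $m=\lceil4(\mu+2)/\varepsilon\rceil$ have probability at most $\varepsilon/4$.

Divide the other traces into at most $c=m(mM+1)$ groups according to their length and the length of their image. Ignore groups of probability below $\varepsilon/(4c)$, at a total cost of at most $\varepsilon/4$. Conditioned on a remaining group, the source is an anchored source whose number of rules is at most a polynomial $R$ in $g,n,m,M$ (Appendix A).

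Within each group, put $\theta=\varepsilon/(4R)$. Repeatedly delete any rule for which the surviving derivations that use it have total probability below $\theta$. This removes at most an $\varepsilon/4$ fraction of the group. After renormalization, the source is still anchored, and each rule is used with probability at least $\theta$.

A draw falls in a given pruned group with probability at least $\varepsilon/(8c)$. By a Chernoff bound, polynomially many draws supply every pruned group with enough examples for Theorem 14 at confidence parameter $\delta/(2c)$, except with probability $\delta/2$. Given which draws fall in a group, they are independent draws from its anchored source. All other pairs count as additional data.

With probability at least $1-\delta$, the algorithm therefore answers on all good yields in all pruned groups. The derivations that are not good make up at most a $\Delta\le\varepsilon/4$ fraction of each group. For groups with $L=0$, Lemma 8 alone suffices. The four losses sum to at most $\varepsilon$. ■

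## 7. Conclusion

The NP-hardness of fitting a structured transducer does not prevent efficient learning from non-characteristic corpora. For every probabilistic context-free source, polynomially many unaligned examples determine nearly all future outputs, and digit lifting computes them in polynomial time. For subsequential targets and finite-state sources, merging prefixes gives a learner whose hypotheses always fit the data and whose sample bound is linear in both the number of source states and the size of the structure.

The exponents in Theorem 15 are large, and its predictor keeps the data instead of producing a transducer. A practical version, and one that tolerates incorrect pairs, would be useful for linguistic applications. Another question is whether the theorem extends to two-way transducers or to multiple context-free sources of bounded fan-out, which model reduplication. A constituent then occupies several intervals with independent shifts, so (E3) would need a replacement.

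## Appendix A. Grammar Constructions for Theorem 15

**Traces.** Introduce a nonterminal $(q,A,q')$ for each nonterminal $A$ of the source and each pair of states of $\mathcal{A}$. Replace each rule $A\to B_1B_2$ by all rules

$$(q,A,q'')\to(q,B_1,q')\,(q',B_2,q'').$$

Replace each rule $A\to a$ by the rules $(q,A,q')\to\langle q,a,q'\rangle$, one for each transition on $a$. These rules keep their original weights.

Add a new start symbol $S'$. For initial states $q$ and final states $q'$, add rules $S'\to I_qT_q$ and $T_q\to(q,S,q')F_{q'}$, together with rules rewriting $I_q$ and $F_{q'}$ to the corresponding initial and final characters of $\hat\Sigma$. All of these have weight $1$. If the source generates $\lambda$, add $S'\to I_qF_q$ with the probability of $\lambda$ as its weight, where $q$ is the unique state that is both initial and final.

Every generated input has exactly one accepting run. The complete derivations of the two grammars therefore correspond bijectively, with equal weights, and the new yield is the trace of the old one. The new grammar has $O(gn^3)$ rules.

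**Anchoring.** To condition on trace length $m'$ and output length $L$, use nonterminals $(A,i,j,p,p')$ with $0\le i<j\le m'$ and $0\le p\le p'\le L$. A binary rule is copied for every way of splitting both intervals between its children. A terminal rule $A\to a$ is copied as $(A,i,i+1,p,p+|h(a)|)\to a$. The start symbol is $(S',0,m',0,L)$.

Each complete derivation with the two specified lengths has exactly one such annotation, and no other complete derivation has any. Keep the original weights, divide the weights of the start rules by the probability of the group, and discard unused symbols. The result is an anchored source for the conditional distribution, with $O\big(gn^3(m'+1)^3(L+1)^3\big)$ rules.
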